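# Hazard Rate Ordering of Epidemic Sizes for Comparing Mitigation Strategies under Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitigation strategies are often compared on established epidemics only: simulated outbreaks that stay below a size threshold are discarded. This censoring removes more runs from a good strategy than from a poor one, and the runs that remain are biased towards highly infectious cases. We ask whether a strategy can look worse because it is better. We answer this question for the homogeneously mixing epidemic with gamma distributed infectivity, the finite-population model behind the negative binomial offspring distribution. For every dispersion and every number of seeds, we prove that one final size is stochastically smaller than another at every censoring threshold if and only if it is so without censoring. This happens exactly when neither its number of susceptibles nor its reproductive number is larger. The result covers strong superspreading, where the usual argument from log-concavity fails. We also show that, in this regime, a temporary measure can increase the censored size. Finally, for arbitrary contact structures, we bound the factor by which random vaccination can increase the censored mean, and show that the bound is asymptotically sharp.

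## 1 Introduction

A newly introduced pathogen may infect a few people and disappear, or it may cause a large epidemic. Stochastic models reproduce both outcomes. Since policy is mostly concerned with the second, it is common to evaluate a strategy on the simulations in which the epidemic takes off.

Libin et al. [1] build this practice into a best-arm identification method for influenza. Each mitigation strategy is an arm of a bandit, and pulling the arm simulates an epidemic. The observed size is used only if it passes a threshold $T_0$. They derive $T_0$ from a negative binomial offspring distribution with dispersion $\gamma=0.5$, following [2, 3]. Their bandit therefore ranks strategies by $E[Z\mid Z\ge T_0]$, where $Z$ is the epidemic size.

It is not clear that this objective rewards control. Vaccination makes $Z$ smaller, but it also changes which runs are retained. An outbreak that reaches the threshold despite strong control is more likely to contain a superspreader, and that person may carry it far beyond the threshold. The concern is greatest for $\gamma<1$, the range used in [1].

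In this paper, we prove that this selection effect never outweighs the benefit of vaccination or of a permanent reduction in transmission, provided that mixing is homogeneous and infectivity is gamma distributed. The result is exact for finite populations, holds at all thresholds, and identifies every pair of parameters that can be compared in this way. We then show that it can fail for temporary measures and for other infectivity distributions, and we quantify the worst case.

## 2 Background

### 2.1 Modeling heterogeneous transmission

Consider $s\ge1$ initially infected seeds and $n\ge1$ susceptibles. Each individual has an independent *infectivity* $I$, which is gamma distributed with shape $\gamma>0$ and rate $\theta>0$. Once infected, that individual contacts each susceptible independently with probability $1-e^{-I}$. A contacted susceptible becomes infected.

We write $R=\gamma n/\theta$ for the reproductive number and $Z(n,R)$ for the number of susceptibles that are ever infected. As $n\to\infty$ with $R$ fixed, the number contacted by one case converges to the negative binomial distribution $\mathrm{NB}(R,\gamma)$ of [2]. For $\gamma=1$ we obtain the final size of the Markovian SIR epidemic, and the limit $\gamma\to\infty$ is the Reed–Frost epidemic.

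### 2.2 The Sellke construction

We use the standard representation of the final size [4, 5]. Let $Q_1<\dots<Q_n$ be the order statistics of $n$ independent exponential variables of mean one, with $Q_0=0$ and $Q_{n+1}=\infty$. Independently, let $I_1,I_2,\dots$ be independent infectivities, and put
$$\Lambda_j=I_1+\dots+I_{s+j-1}.$$
Here $Q_j$ is the infection pressure needed for the $j$-th infection, and $\Lambda_j$ is the pressure supplied by the cases that precede it. The final size can be realized so that, almost surely,
$$Z\ge k\iff Q_j<\Lambda_j\ \text{ for all } 1\le j\le k. \tag{1}$$

### 2.3 Censoring and the hazard rate order

We write $Z\le_{\rm st}Z'$ if $P(Z\ge l)\le P(Z'\ge l)$ for all $l$. We write $Z\le_{\rm hr}Z'$ if
$$P(Z\ge l\mid Z\ge T_0)\le P(Z'\ge l\mid Z'\ge T_0)$$
for all integers $l\ge T_0\ge0$ for which both sides are defined. This is the *hazard rate order* [6]. It says that every nondecreasing cost has a censored mean under $Z$ that is no larger than under $Z'$, whichever common threshold is used.

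The name refers to the hazards $h_k=P(Z=k\mid Z\ge k)$, which satisfy
$$P(Z\ge l\mid Z\ge T_0)=\prod_{k=T_0}^{l-1}(1-h_k). \tag{2}$$

## 3 Related work

Comparisons of uncensored epidemics are well developed. Monotonicity in the transmission rate follows at once from (1). Kuulasmaa [7], Lefèvre and Picard [8] and Miller [9] compare epidemics with different patterns of transmission. These results do not condition on a large outbreak.

The closest conditional results concern branching processes. Lyons, Peled and Schramm [10] proved that a Poisson Galton–Watson tree conditioned on survival increases stochastically with its mean. They also noted that conditioning can destroy domination. Broman proved the corresponding statement for binomial offspring with two or three trials [11] and for geometric offspring [12]. For trees conditioned on their exact size, Janson [13] showed that monotonicity in the size can fail, and Fleurat [14] proved it for log-concave offspring distributions.

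These theorems compare whole trees, whereas we compare sizes. On the other hand, they have no depletion of susceptibles, and the positive ones all concern log-concave distributions. The negative binomial distribution is not log-concave when $\gamma<1$. We know of no earlier hazard rate comparison for the final size of the model in Section 2.1.

Our tools are classical: total positivity [15], the weighting property of the hazard rate order [16], and the inequalities of Harris [17] and of Holley and Preston [18, 19]. The new step is to read the accumulated infectivity backwards and on a logarithmic scale. In that direction it has enough monotonicity for every $\gamma>0$, and a scaling argument transfers this monotonicity to the final size.

## 4 Methods

Throughout, the epidemics being compared have the same $\gamma$ and the same $s$. Proofs are given in the Supplementary Information.

### 4.1 Vaccination and permanent measures

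Take a population of $N$ susceptibles with basic reproductive number $R_0$. A strategy vaccinates $v<N$ of them and multiplies infectivity by $\rho\in(0,1]$. Vaccinated individuals neither transmit nor count as cases. The outcome is $Z(n,R)$, with
$$n=N-v,\qquad R=\rho R_0(1-v/N).$$

**Theorem 1.** *For every $\gamma>0$, $s\ge1$, $n,n'\ge1$ and $R,R'>0$, the following are equivalent:*

- *(a) $Z(n,R)\le_{\rm hr}Z(n',R')$;*
- *(b) $Z(n,R)\le_{\rm st}Z(n',R')$;*
- *(c) $n\le n'$ and $R\le R'$.*

Thus, an arm that is stochastically better than another remains so after censoring. Additional doses and lower transmission never increase the censored size. Moreover, vaccinating a proportion $c$ of the population is at least as good, at every threshold, as reducing everyone's transmission by the proportion $c$. The two strategies have the same $R$, and the first has the smaller $n$.

In [1, 2], the controlled individuals form a random proportion of the population. This case follows from Theorem 1.

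**Corollary 1.** *Suppose that each of the $N$ susceptibles is vaccinated independently with probability $c$. Then the final size decreases with $c$ in the hazard rate order.*

Theorem 1 cannot be strengthened to the likelihood ratio order. For $\gamma=s=1$ and $n\ge2$, the ratio
$$\frac{P(Z=1)}{P(Z=0)}=\frac{R}{(1+R(n-1)/n)^2}$$
is not monotone in $R$.

### 4.2 Measures that depend on the number of cases

A measure such as school closure may be introduced or lifted as cases accumulate. In Section 2.2, the gaps $Q_{j+1}-Q_j$ are independent and exponential with rates $n-j$. If transmission is multiplied by $\rho_j$ while exactly $j$ susceptibles have been infected, these rates become $b_j=\rho_j(n-j)$.

For fixed $n$ and $\theta$, let $Z(b)$ be defined by (1) with arbitrary positive gap rates $b=(b_0,\dots,b_{n-1})$. If $b\le b'$ coordinatewise, then clearly $Z(b)\le_{\rm st}Z(b')$. Whether this always survives censoring depends on the dispersion.

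**Theorem 2.**

- *(a) If $\gamma\ge1$ and $b\le b'$, then $Z(b)\le_{\rm hr}Z(b')$.*
- *(b) Let $\gamma<1$, $s=1$ and $n\ge2$. If $b_0<b_0'$ and $b_j=b_j'$ for $j\ge1$, then*
$$E[Z(b)\mid Z(b)\ge1]>E[Z(b')\mid Z(b')\ge1].$$

Part (a) is a standard application of log-concavity. Part (b) shows why Theorem 1 needs a different argument when $\gamma<1$: the rates cannot be compared one at a time.

### 4.3 Arbitrary contact structures

Now consider any random directed graph on the seeds and $N$ other individuals. An arrow from $i$ to $j$ means that $i$, if infected, would infect $j$. This allows for households, age groups and arbitrary infectivities.

Let $Z$ be the number of non-seeds that can be reached from the seeds. Let $Z_v$ be this number after deleting a uniformly random set of $v$ non-seeds, chosen independently of the graph.

**Theorem 3.** *If $1\le T_0\le N-v$ and $P(Z\ge T_0)>0$, then*
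$$\frac{E[Z_v\mid Z_v\ge T_0]}{E[Z\mid Z\ge T_0]}\le\prod_{j=1}^{T_0-1}\frac{N-j}{N-v-j}. \tag{3}$$
*For fixed $T_0$ and $c\in(0,1)$, with $v=\lfloor cN\rfloor$, the supremum of the left side over all models tends to $(1-c)^{1-T_0}$ as $N\to\infty$. The same limit is obtained with one seed, homogeneous mixing, and independent, identically distributed transmission probabilities that take two values.*

## 5 Examples

### 5.1 A temporary measure

We illustrate Theorems 1 and 2 with an exact calculation for $\gamma=1/2$ and $s=1$. Put $\phi(b)=E[e^{-bI}]=(1+b/\theta)^{-1/2}$. By (1),
$$P(Z\ge1)=1-\phi(b_0),\qquad P(Z=1)=b_0\,\frac{\phi(b_1)-\phi(b_0)}{b_0-b_1}\,\phi(b_1),$$
where the case $b_0=b_1$ is obtained by continuity. With $\alpha_j=\sqrt{1+b_j/\theta}$, this gives
$$h_1=\frac{\alpha_0+1}{\alpha_1^2(\alpha_0+\alpha_1)}.$$
For $N=2$, $R_0=2.4$ and $T_0=1$, the censored mean is $2-h_1$.

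| Strategy | $(b_0,b_1)/\theta$ | Mean size | Censored mean |
|---|---|---|---|
| No measure | $(4.8,\ 2.4)$ | 1.032 | 1.764 |
| Transmission halved throughout | $(2.4,\ 1.2)$ | 0.738 | 1.611 |
| Transmission halved until the first new case | $(2.4,\ 2.4)$ | 0.812 | 1.773 |

The temporary measure prevents about a fifth of the infections. A bandit that uses the censored mean nevertheless ranks it below doing nothing.

### 5.2 The worst case

The experiments in [1] use a vaccine coverage of about $4.5\%$. With this coverage and an illustrative threshold $T_0=100$, the limit in Theorem 3 is $0.955^{-99}\approx95$. The models that approach this factor are extreme. The example shows that censoring needs a justification specific to the model, and does not suggest that the recommendation in [1] is wrong.

## 6 Conclusion

In the finite-population negative binomial epidemic, discarding small outbreaks preserves every stochastic comparison between strategies that combine vaccination with a permanent reduction of transmission. This holds for every dispersion and every common threshold. For measures that depend on the number of cases, the corresponding guarantee holds in general exactly when $\gamma\ge1$.

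Theorem 1 assumes homogeneous mixing, so it does not cover the age-targeted strategies of [1]. Theorem 3 shows that any extension needs assumptions on the contact structure. We also leave open whether, for $\gamma<1$, the guarantee extends to measures that start during the epidemic and are never relaxed.

---

# Supplementary Information

## S1 Introduction

Section S2 proves Theorem 1 and Corollary 1. Sections S3 and S4 prove Theorems 2 and 3. We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, and use the following known inequalities.

**Harris's inequality** [17]. Two increasing events in finitely many independent real random variables are nonnegatively correlated.

**Chebyshev's association inequality.** Reweighting a distribution on the real line by a positive nonincreasing function cannot increase the mean of a nondecreasing function.

**The Holley–Preston inequality** [18, 19]. Let $f$ and $f'$ be probability densities on $\mathbb R^d$ with
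$$f(q)f'(q')\le f(q\wedge q')\,f'(q\vee q')\quad\text{for all }q,q'.$$
Then $f'$ stochastically dominates $f$ in the coordinatewise order.

## S2 Hazard rate order for gamma distributed infectivity

Fix $k\ge1$. By the beta–gamma independence property, the ratios $B_j=\Lambda_j/\Lambda_{j+1}$ for $1\le j\le k$ and the total $\Lambda_{k+1}$ are mutually independent. Moreover, $B_j\sim\mathrm{Beta}(\gamma(s+j-1),\gamma)$.

On the set $\mathcal D=\{(q,z):0<q_1<\dots<q_k<z\}$, define
$$S(q,z)=P\big(zB_jB_{j+1}\cdots B_k>q_j\text{ for all }j\le k\big).$$
This is the probability that $Z\ge k$, given $(Q_1,\dots,Q_k)=q$ and $\Lambda_{k+1}=z$. It is positive and does not depend on $n$ or $\theta$. It also satisfies
$$S(tq,tz)=S(q,z)\qquad(t>0). \tag{S1}$$

**Lemma 1.** *Let $B\sim\mathrm{Beta}(a,\gamma)$ with $a,\gamma>0$, and let $0<x\le x'$. Let $g\ge0$ be bounded and nondecreasing, with $E[g(xB)]>0$. Then the law of $xB$ reweighted by $g$ is stochastically dominated by the law of $x'B$ reweighted by $g$.*

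*Proof.* Let $H$ be the distribution function of $-\log B$. Its density is proportional to
$$e^{-au}(1-e^{-u})^{\gamma-1},\qquad u>0.$$
If $\gamma\le1$, this density is decreasing, so $H$ is concave and hence log-concave on $(0,\infty)$. If $\gamma\ge1$, the density is log-concave, so $H$ is again log-concave.

Put $X=xB$ and $X'=x'B$. By log-concavity,
$$\frac{P(X'>t)}{P(X>t)}=\frac{H(\log(x'/t))}{H(\log(x/t))}$$
is nondecreasing in $t\in(0,x)$. The rest of the proof is the known weighting property [16], which we include for completeness.

Fix $t\in(0,x)$. The monotonicity of the ratio gives
$$\frac{P(X>r)}{P(X>t)}\le\frac{P(X'>r)}{P(X'>t)}\quad(r\ge t),\qquad
\frac{P(r<X\le t)}{P(X>t)}\ge\frac{P(r<X'\le t)}{P(X'>t)}\quad(r\le t).$$
The superlevel sets of $g$ are half-lines, and the two laws have no atoms. Integrating over the levels yields
$$\frac{E[g(X);X>t]}{P(X>t)}\le\frac{E[g(X');X'>t]}{P(X'>t)},\qquad
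\frac{E[g(X);X\le t]}{P(X>t)}\ge\frac{E[g(X');X'\le t]}{P(X'>t)}.$$
Hence the reweighted probability of $(t,\infty)$ is at least as large for $X'$ as for $X$. For $t\ge x$, this probability is zero for $X$. ∎

**Lemma 2.** *If $(q,z),(q',z')\in\mathcal D$ and $z\le z'$, then*
$$S(q,z)\,S(q',z')\le S(q\wedge q',z)\,S(q\vee q',z').$$

*Proof.* Put $m=q\wedge q'$. Let $\mu_z$ be the law of $(\Lambda_1,\dots,\Lambda_k)$, given that $\Lambda_{k+1}=z$ and that $\Lambda_j>m_j$ for all $j\le k$.

Under $\mu_z$, the sequence $\Lambda_{k+1},\Lambda_k,\dots,\Lambda_1$ is a Markov chain. Given $\Lambda_{j+1}=x$, the variable $\Lambda_j$ has the law of $xB_j$ reweighted by
$$g_j(t)=\mathbf 1\{t>m_j\}\;P\big(tB_i\cdots B_{j-1}>m_i\text{ for all }i<j\big).$$
The function $g_j$ is nondecreasing and does not depend on $z$. By Lemma 1, this transition law increases stochastically with $x>m_j$.

Generate each transition by applying its quantile function to an independent uniform variable. Every $\Lambda_j$ is then a nondecreasing function of $z$ and of these uniform variables.

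Consider the increasing events
$$U=\{\Lambda_j>q_j\text{ for all }j\le k\},\qquad U'=\{\Lambda_j>q_j'\text{ for all }j\le k\}.$$
We obtain
$$\frac{S(q,z)}{S(m,z)}=\mu_z(U)\overset{(1)}{\le}\mu_{z'}(U)\overset{(2)}{\le}\mu_{z'}(U\mid U')=\frac{S(q\vee q',z')}{S(q',z')}.$$
Step (1) uses monotonicity in $z$. Step (2) is Harris's inequality for the uniform variables. ∎

Write $|q|=q_1+\dots+q_k$. For $0<y<z$, define
$$K(y,z)=\int_{0<q_1<\dots<q_{k-1}<y}e^{-|q|}\,S(q,z)\,dq_1\cdots dq_{k-1},\qquad\text{where }q_k=y.$$
Let $\sigma(y,z)$ be the mean of $|q|$ under the normalized integrand. For $k=1$ there is no integration, and $\sigma(y,z)=y$. Neither $K$ nor $\sigma$ depends on $n$ or $\theta$.

**Lemma 3.** *Let $0<y<z$ and $0<y'<z'$.*

- *(i) For $t>0$, we have $t\,\frac{d}{dt}\log K(ty,tz)=k-1-\sigma(ty,tz)$.*
- *(ii) The function $t\mapsto kty-\sigma(ty,tz)$ is nondecreasing.*
- *(iii) If $y\le y'$ and $z\le z'$, then $\sigma(y,z)\le\sigma(y',z')$.*

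*Proof.* Rescaling the integration variables and using (S1) gives
$$K(ty,tz)=t^{k-1}\int e^{-t|q|}S(q,z)\,dq,\qquad
\sigma(ty,tz)=t\,\frac{\int|q|\,e^{-t|q|}S(q,z)\,dq}{\int e^{-t|q|}S(q,z)\,dq}.$$
Here the integrals are over the bounded region with $q_k=y$. Differentiation proves (i).

On this region, $A(q)=ky-|q|$ is nonnegative, and
$$kty-\sigma(ty,tz)=t\,\frac{\int A(q)\,e^{tA(q)}S(q,z)\,dq}{\int e^{tA(q)}S(q,z)\,dq}.$$
The fraction is nonnegative. It is also nondecreasing in $t$, since its derivative is a variance. This proves (ii).

For $k=1$, (iii) is immediate. For $k\ge2$, let $f$ and $f'$ be the normalized integrands for $(y,z)$ and $(y',z')$, extended by zero to $\mathbb R^{k-1}$. Suppose that $q$ and $q'$ are increasing sequences ending at $y$ and $y'$. Then $q\wedge q'$ and $q\vee q'$ are increasing sequences ending at $y$ and $y'$, respectively, and
$$|q|+|q'|=|q\wedge q'|+|q\vee q'|.$$
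Together with Lemma 2, this shows that $f$ and $f'$ satisfy the Holley–Preston condition. The mean of $q_1+\dots+q_{k-1}$ is therefore at least as large under $f'$ as under $f$. Adding $y\le y'$ proves (iii). ∎

We now express the hazard $h_k=h_k(n,R)$ in terms of $K$, for $1\le k\le n$. The density of $(Q_1,\dots,Q_k)$ is
$$\frac{n!}{(n-k)!}\,e^{-|q|-(n-k)q_k}.$$
The variable $\Lambda_{k+1}$ is gamma distributed with shape $a=\gamma(s+k)$ and rate $\theta$. Given $Z\ge k$, $Q_k=y$ and $\Lambda_{k+1}=z$, the epidemic stops at size $k$ with probability $e^{-(n-k)(z-y)}$. Consequently,
$$P(Z\ge k)=C\iint_{0<y<z}K(y,z)\,z^{a-1}e^{-\theta z-(n-k)y}\,dy\,dz, \tag{S2}$$
$$P(Z=k)=C\iint_{0<y<z}K(y,z)\,z^{a-1}e^{-\theta z-(n-k)z}\,dy\,dz. \tag{S3}$$
The constant $C=n!\,\theta^a/((n-k)!\,\Gamma(a))$ is the same in both formulas, so it cancels in $h_k$.

**Lemma 4.** *For fixed $n\ge k$, the hazard $h_k(n,R)$ is nonincreasing in $R$.*

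*Proof.* Let $\pi_z$ be the distribution on $(0,1)$ with density proportional to $r\mapsto K(rz,z)$. For $0<r<r'<1$, Lemma 3(i) and (iii) give
$$z\,\frac{d}{dz}\log\frac{K(r'z,z)}{K(rz,z)}=\sigma(rz,z)-\sigma(r'z,z)\le0.$$
Thus, for $z\le z'$, the distribution $\pi_{z'}$ is $\pi_z$ reweighted by a nonincreasing function of $r$.

Define $\psi(z)=\int e^{(n-k)(1-r)z}\,\pi_z(dr)$. For $z\le z'$,
$$\psi(z)\overset{(1)}{\le}\int e^{(n-k)(1-r)z}\,\pi_{z'}(dr)\overset{(2)}{\le}\psi(z').$$
Step (1) is Chebyshev's inequality, as the integrand is nonincreasing in $r$. Step (2) uses $z\le z'$ in the exponent.

Substitute $y=rz$ in (S2) and (S3). This shows that $1/h_k$ is the mean of $\psi(z)$ under the density proportional to
$$e^{-\theta z}\,z^ae^{-(n-k)z}\int_0^1K(rz,z)\,dr.$$
The function $\psi$ is nondecreasing and does not depend on $\theta$. By Chebyshev's inequality, $1/h_k$ is nonincreasing in $\theta$. Since $\theta=\gamma n/R$, the claim follows. ∎

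**Lemma 5.** *For fixed $R$, the hazard $h_k(n,R)$ is nonincreasing in $n\ge k$.*

*Proof.* Put $M=n+\theta$ and $p=n/M=R/(R+\gamma)$. When $R$ is fixed, so is $p$, and $M=n/p$ increases with $n$.

In (S2), use the variables $r=y/z$ and $x=py+(1-p)z$. Then $ny+\theta z=Mx$. Moreover, $y=u_rx$ and $z=w_rx$, where
$$w_r=\frac1{1-p+pr},\qquad u_r=rw_r<1,\qquad dy\,dz=w_r^2\,x\,dr\,dx.$$
In (S3), use $r=y/z$ and $x=z$. The two probabilities become Laplace transforms at the same point:
$$P(Z\ge k)=C\int_0^\infty e^{-Mx}x^aF(x)\,dx,\qquad P(Z=k)=C\int_0^\infty e^{-Mx}x^aG(x)\,dx,$$
with
$$F(x)=\int_0^1w_r^{a+1}e^{ku_rx}K(u_rx,w_rx)\,dr,\qquad G(x)=\int_0^1e^{kx}K(r'x,x)\,dr'.$$
The functions $F$ and $G$ are positive and finite, and they do not depend on $n$.

We claim that $G/F$ is nondecreasing. For any $r,r'\in(0,1)$,
$$\begin{aligned}
x\frac{d}{dx}\log\big(e^{ku_rx}K(u_rx,w_rx)\big)
&\overset{(1)}{=}k-1+ku_rx-\sigma(u_rx,w_rx)\\
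&\overset{(2)}{\le}k-1+kx-\sigma(x,x/r)\\
&\overset{(3)}{\le}k-1+kx-\sigma(r'x,x)\\
&\overset{(4)}{=}x\frac{d}{dx}\log\big(e^{kx}K(r'x,x)\big).
\end{aligned}$$
Steps (1) and (4) are Lemma 3(i). In step (2), we multiply both arguments by $1/u_r>1$ and apply Lemma 3(ii). Step (3) is Lemma 3(iii), since $r'x\le x$ and $x\le x/r$.

Hence each integrand of $G$, divided by each integrand of $F$, is nondecreasing in $x$. Cross-multiplying and integrating over $r$ and $r'$ gives $G(x)F(x')\le G(x')F(x)$ for $x\le x'$. This proves the claim.

Finally, $h_k$ is the mean of $G/F$ under the density proportional to $e^{-Mx}x^aF(x)$. By Chebyshev's inequality, it is nonincreasing in $M$. ∎

**Proof of Theorem 1.** Taking $T_0=0$ shows that (a) implies (b).

Assume (b). Since $Z(n,R)=n$ with positive probability, we have $n\le n'$. Furthermore,
$$h_0(n,R)=P(Z=0)=E[e^{-n\Lambda_1}]=(1+R/\gamma)^{-\gamma s}, \tag{S4}$$
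so $R\le R'$. This proves (c).

Assume (c). For $1\le k\le n$, Lemmas 5 and 4 give
$$h_k(n,R)\ge h_k(n',R)\ge h_k(n',R').$$
By (S4), the same holds for $k=0$. Equation (2) now gives the required inequality for $T_0\le l\le n$. For $l>n$, its left side is zero. This proves (a). ∎

**Proof of Corollary 1.** Keep $\theta$ fixed, and let $P_n(k)=P(Z\ge k)$ when $n$ susceptibles remain, with $Z=0$ for $n=0$. Let $c\ge c'$, with final sizes $Z$ and $Z'$. Let $\omega$ and $\omega'$ be the mass functions of $\mathrm{Bin}(N,1-c)$ and $\mathrm{Bin}(N,1-c')$. For $k\le l$,
$$\begin{aligned}
&P(Z\ge k)P(Z'\ge l)-P(Z\ge l)P(Z'\ge k)\\
&\qquad=\sum_{n<n'}\big(\omega_n\omega'_{n'}-\omega_{n'}\omega'_n\big)\big(P_n(k)P_{n'}(l)-P_n(l)P_{n'}(k)\big).
\end{aligned}$$
The first factor is nonnegative because binomial distributions have a monotone likelihood ratio. The second is nonnegative by Theorem 1, and trivially so if $n=0$ or $l>n$. ∎

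## S3 Measures that depend on the number of cases

**Proof of Theorem 2(a).** Write $X\le_{\rm lr}X'$ if the density of $X'$ divided by that of $X$ is nondecreasing. This order implies $X\le_{\rm st}X'$. Both this order and log-concavity of densities are preserved by conditioning on a half-line, and by adding an independent variable with a log-concave density [6, 15].

For $k<n$, let $W_k$ have the law of $\Lambda_{k+1}-Q_k$ given $Z(b)\ge k$. Then $h_k=E[e^{-b_kW_k}]$ and $W_0=\Lambda_1$. Let $\xi$ be an independent exponential variable of mean one, and $I$ an independent infectivity. By (1),
$$W_{k+1}\overset{d}{=}\big[\,W_k-\xi/b_k\ \big|\ W_k>\xi/b_k\,\big]+I.$$
Define $W_k'$ in the same way for $b'$.

Since $\gamma\ge1$, the variables $W_0$ and $I$ have log-concave densities. So do $-\xi/b_k$ and $-\xi/b_k'$, and $-\xi/b_k\le_{\rm lr}-\xi/b'_k$. Replacing one summand at a time, we find by induction that $W_k$ and $W_k'$ have log-concave densities and that $W_k\le_{\rm lr}W_k'$. Therefore
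$$E[e^{-b_kW_k}]\ge E[e^{-b_k'W_k'}],$$
and (2) completes the proof. ∎

**Proof of Theorem 2(b).** Let $\bar F(t)=P(I>t)$. The reciprocal of the failure rate of $I$ at $t$ is
$$\int_0^\infty(1+u/t)^{\gamma-1}e^{-\theta u}\,du.$$
For $\gamma<1$, this is strictly increasing in $t$. Hence $\bar F(t+w)/\bar F(t)$ is strictly increasing in $t$ for every $w>0$.

Let $V=I_1-Q_1$, so that $Z\ge1$ exactly when $V>0$. Then
$$P(V>w\mid V>0)=\frac{\int_0^\infty e^{-b_0t}\bar F(t+w)\,dt}{\int_0^\infty e^{-b_0t}\bar F(t)\,dt}.$$
This is the mean of $\bar F(t+w)/\bar F(t)$ under the density proportional to $e^{-b_0t}\bar F(t)$. It is therefore strictly decreasing in $b_0$.

Given $V>0$, the size $Z$ is determined by $V$, the later gaps and the later infectivities, and it is nondecreasing in $V$. The later variables are independent of $V$, and their laws do not involve $b_0$. Lowering $b_0$ thus cannot decrease any of the probabilities $P(Z\ge l\mid Z\ge1)$. It strictly increases
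$$P(Z\ge2\mid Z\ge1)=1-E[e^{-b_1V}\mid V>0]\,E[e^{-b_1I}].$$
Summing over $l$ proves the claim. ∎

## S4 Worst-case effect of censoring

**Proof of Theorem 3.** Put $n=N-v$, and condition on a graph with $Z\ge T_0$. Consider the first $T_0$ non-seeds found by a breadth-first search from the seeds. If none of them is vaccinated, they all remain reachable. Hence
$$P(Z_v\ge T_0)\ge P(Z\ge T_0)\prod_{j=0}^{T_0-1}\frac{n-j}{N-j}.$$
Next, $Z_v$ is at most the number of unvaccinated individuals among the $Z$ that were originally reachable. Given the graph, this number has mean $Zn/N$. Since $Z_v\ge T_0$ implies $Z\ge T_0$,
$$E[Z_v;Z_v\ge T_0]\le\frac nN\,E[Z;Z\ge T_0].$$
Dividing the two estimates proves (3). Its right side tends to $(1-c)^{1-T_0}$.

For sharpness, take one seed and fix $\delta\in(0,1)$. Let each individual independently be a superspreader with probability $\varepsilon=N^{-1/2}$. A superspreader contacts everyone. Any other individual contacts each person independently with probability $\delta/N$.

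Suppose that $n$ susceptibles remain, where $n/N\to\kappa\in(0,1]$, and call the final size $Y$. Draw the ordinary contacts for all individuals, independently of who is a superspreader. Let $X$ be the number of non-seeds reached through these contacts. Then $Y=n$ if one of these $X$ individuals or the seed is a superspreader, and $Y=X$ otherwise.

The variable $X$ is dominated by the number of descendants in a branching process with $\mathrm{Bin}(N,\delta/N)$ offspring, so its second moment is bounded in $N$. By the usual branching approximation, it converges in distribution to $X_{\kappa\delta}$. Here $X_m$ is the number of descendants in a Poisson branching process with mean $m<1$. It satisfies
$$E[1+X_m]=\frac1{1-m},\qquad P(X_m=j)=\frac{(j+1)^{j-1}}{j!}\,m^je^{-m(j+1)}.$$
It follows that $P(Y\ge T_0)\to P(X_{\kappa\delta}\ge T_0)$, and that
$$E[Y;Y\ge T_0]=n\,E\big[1-(1-\varepsilon)^{1+X}\big]+O(1)\sim\frac{\kappa\sqrt N}{1-\kappa\delta}.$$

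Apply this with $\kappa=1-c$ and with $\kappa=1$. The left side of (3) converges to
$$\frac{(1-c)(1-\delta)}{1-(1-c)\delta}\cdot\frac{P(X_\delta\ge T_0)}{P(X_{(1-c)\delta}\ge T_0)}.$$
As $m\to0$, the probability $P(X_m\ge T_0)$ is asymptotic to a positive constant times $m^{T_0}$. The last display therefore tends to $(1-c)^{1-T_0}$ as $\delta\to0$. ∎
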